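# Discretization in Semi-Infinite Programming: The optimal rate for Chebyshev systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider feasible semi-infinite programs with constraints $A(y)\le\sum_{j=1}^n x_jg_j(y)\le B(y)$, $y\in Y$. Here $Y\subset\mathbb R$ is compact, the data are continuous, $A<B$, and the $g_j$ form a weak Chebyshev system. We show that for every $N\ge Cn$ there is a grid of at most $N$ points such that feasibility on the grid implies feasibility on $Y$ up to $(Cn/N)^2(B-A)$. The constant $C$ is absolute and no smoothness is needed. Up to the value of $C$, the bound is optimal in the worst case for every $n\ge 2$. We also show that the exchange method reaches relative violation $\varepsilon\le1$ after adding at most $Cn/\sqrt\varepsilon$ points. Both results follow from an inequality of Bernstein–Szegő type which holds in every weak Chebyshev space.

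**Keywords:** Semi-infinite programming, discretization, exchange method, Chebyshev systems, Bernstein inequality, norming sets.

**Mathematics Subject Classification 2020:** 90C34, 41A17, 41A50.

## 1 Introduction

We study semi-infinite programs with two-sided linear constraints,

$$\text{SIP:}\quad \min f(x)\quad\text{s.t.}\quad x\in F=\{x\in\mathbb R^n\mid A(y)\le p_x(y)\le B(y),\ y\in Y\},$$

where $p_x=\sum_{j=1}^n x_jg_j$. The set $Y\subset\mathbb R$ is compact, the functions $g_j,A,B$ are continuous on $Y$, and $A<B$. The objective $f$ is arbitrary.

Replacing $Y$ by a finite grid $Z\subset Y$ gives a program SIP$(Z)$ with a larger feasible set $F(Z)$. We measure the resulting error by the *relative violation*

$$v(x):=\max_{y\in Y}\ \frac{\max\{p_x(y)-B(y),\ A(y)-p_x(y)\}}{B(y)-A(y)}. \tag{1}$$

The classical estimates are stated in terms of the Euclidean mesh-size $d$ of the grid. For Chebyshev approximation from a Haar space with Lipschitz data, Cheney [3] gives an error $O(d)$. Dunham [7] obtained $O(d^2)$ for smooth data and grids containing the endpoints. Still [17] extended these results to nonlinear programs with index sets of any dimension. He proved that the violation is $O(d^2)$ for $C^2$ data and grids which resolve all faces of a regular index set, and he deduced the rates for values and minimizers.

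The constants in these estimates contain derivatives of the data. So they leave open how many gridpoints are needed when $n$ is large, or when the data are rough or badly scaled.

For polynomials much more is known. On an interval, $N\ge 2n$ Chebyshev points determine the maximum norm of all polynomials of degree less than $n$ up to a factor $1+O(n^2/N^2)$ (Ehlich and Zeller [9]). Grids with $O(n)$ points and a bounded factor are called *optimal meshes*. They exist for polynomials on uniformly perfect subsets of $\mathbb R$ (Pinasco and Venuti [15]) and on convex bodies in any dimension (Dai and Prymak [4]); see [2] for general compact sets. For exponential sums, Kroó [13] constructed meshes with an additional logarithmic factor, which serve all exponents of given size and separation at once. These results use the algebraic or analytic form of the functions. For general $n$-dimensional spaces, exponentially many points can be necessary [12].

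We show that the sign condition behind Cheney's theory is sufficient by itself. An $n$-dimensional space $V$ of real functions on a subset of $\mathbb R$ is a *weak Chebyshev space* if there are no $p\in V$ and $y_0<\dots<y_n$ with $(-1)^ip(y_i)>0$ for all $i$. Every Haar space on an interval has this property. Examples are exponential sums and Müntz polynomials with arbitrary real exponents, and rational functions with fixed poles off the interval. Splines of any degree with arbitrary knots are weak Chebyshev spaces as well (see [11]).

**A1:** The functions $g_1,\dots,g_n$ form a basis of a weak Chebyshev space on $Y$, and $F\neq\emptyset$.

Under A1 we prove the following, with an absolute constant $C$.

- For each $N\ge Cn$ there is a grid $Z$ with $|Z|\le N$ and
$$v(x)\le (Cn/N)^2\qquad\text{for all }x\in F(Z). \tag{2}$$
- For $0<\varepsilon\le 1$, the exchange method reaches $v(x)\le\varepsilon$ after adding at most $Cn/\sqrt\varepsilon$ points.

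In particular, every weak Chebyshev space of continuous functions on a compact set has optimal meshes.

The main step is Theorem 1. If $V$ contains the constants, it yields a nondecreasing function $\theta$ with total increase $O(n)$ such that

$$|\arccos p(y)-\arccos p(y')|\le|\theta(y)-\theta(y')|\qquad\text{for all }p\in V\text{ with }|p|\le1\text{ on }Y. \tag{3}$$

For trigonometric polynomials of degree $k$ and $\theta(y)=ky$, this is the Bernstein–Szegő inequality. To our knowledge, neither (3) nor the existence of optimal meshes was known for general Haar spaces.

**Remark:** Several ingredients of the proof are known. The distance we use is modelled on that of Dubiner [5] (see also [4]). The extremal role of functions oscillating between two bounds is classical (Karlin's snake theorem [11], Zolotarev polynomials [18]). Counting zeros of a random function by the length of a curve is Crofton's idea (cf. [8]). Balancing length against turning goes back to Dudley [6], and Lemma 4 is a form of Glaeser's inequality [10]. We also use a theorem on Wronskians by Saldanha, Shapiro and Shapiro [16]. The central new point is Lemma 2, which transfers the problem from the maximum norm to an $\ell_1$-norm with a loss independent of $n$.

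Section 2 contains examples. In Section 3 we prove the Bernstein–Szegő inequality, and in Section 4 we apply it to SIP.

## 2 Illustrative examples

In all three examples $A=-1$ and $B=1$, so that $v(x)=\frac12(\max_Y|p_x|-1)$.

**The bound (2) is sharp.** Let $n,N\ge2$ and $Y=[0,\pi]$, and let $V$ consist of the homogeneous polynomials of degree $n-1$ in $\cos y,\sin y$. A nonzero $p\in V$ has at most $n-1$ zeros in $[0,\pi)$, so A1 holds.

Modulo $\pi$, a grid of at most $N$ points has a gap of length at least $\pi/N$. Let $y_0$ be its midpoint and let $Q$ be the Chebyshev polynomial of degree $n-1$. The function

$$p(y)=Q\Big(\frac{\cos(y-y_0)}{\cos(\pi/2N)}\Big)$$

belongs to $V$ and is feasible on the grid. We have $Q(1+t)\ge1+(n-1)^2t$ for $t\ge 0$, and $1/\cos t\ge1+t^2/2$ for $0\le t<\pi/2$. Hence the relative violation of $p$ is at least

$$\frac{\pi^2}{16}\Big(\frac{n-1}{N}\Big)^2 .$$

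**The grid must depend on the data.** Let $Y=[0,1]$ and $V=\operatorname{span}\{e^{-\lambda y},e^{-2\lambda y}\}$ with $\lambda\ge1$. Take the equidistant grid of step $d$, including both endpoints. The function $e^{\lambda d}(e^{-\lambda y}-e^{-2\lambda y})$ is feasible on this grid. Its maximum $e^{\lambda d}/4$ is unbounded in $\lambda$.

**The sign condition cannot be dropped.** Let $n\ge3$, and let $g=(g_1,\dots,g_n)$ map $[0,1]$ continuously onto the unit sphere. For small $c_n>0$ and $|Z|=N$, the caps of angular radius $\alpha=c_nN^{-1/(n-1)}$ around the points $\pm g(y)$, $y\in Z$, do not cover the sphere. If $x$ is an uncovered unit vector, then $x/\cos\alpha$ lies in $F(Z)$ and has violation at least $\alpha^2/4$. So no choice of grids gives a better rate than $N^{-2/(n-1)}$.

## 3 A Bernstein–Szegő inequality

In this section $Y\subset\mathbb R$ is any set and $V$ is an $n$-dimensional weak Chebyshev space on $Y$. For a nonempty bounded set $K\subset V$ we define pointwise

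$$u:=\sup_{p\in K}p,\qquad l:=\inf_{p\in K}p,\qquad w:=u-l .$$

On $Y_K:=\{y\in Y\mid w(y)>0\}$ we introduce the relative slack $s_p:=(u-p)/w$ and the pseudometric

$$\rho_K(y,y'):=\sup_{p\in K}\Big|\sqrt{s_p(y)}-\sqrt{s_p(y')}\Big|\ \le 1 .$$

Our aim is to show that the ordered set $Y_K$ has length $O(n)$ with respect to $\rho_K$. It will suffice to treat the following finite situation.

**A2:** $Y=\{1,\dots,M\}$, $n\ge2$, the set $K$ is finite, and $w>0$ on $Y$.

Under A2 we use a standard smoothing. For $p\in V$, $0<\eta<1$ and $t\in\mathbb R$ put

$$p^\eta(t):=\sum_{j=1}^M p(j)\,\eta^{(t-j)^2}\Big/\sum_{j=1}^M\eta^{(t-j)^2}.$$

Then $p^\eta(t)\to p(j)$ for $\eta\to0$ whenever $|t-j|<\frac12$. Up to a positive factor, $p^\eta$ is a polynomial in $\eta^{-2t}$ with coefficients $p(j)\eta^{j^2}$. By Descartes' rule, for $p\ne0$ it has at most $n-1$ real zeros, counted with multiplicity. Thus $V^\eta:=\{p^\eta\mid p\in V\}$ is an $n$-dimensional Haar space on $\mathbb R$.

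On such a space any $n$ point evaluations are independent, and any $n+1$ of them satisfy a linear relation with strictly alternating coefficients [3], [11]. This gives the following two facts, the second by Carathéodory's theorem.

**(H1)** No nonzero element of $V^\eta$ is alternately $\ge0$ and $\le0$ at $n+1$ increasing points.

**(H2)** If a nontrivial finite combination of point evaluations vanishes on $V^\eta$, then its coefficients alternate strictly in sign at some $n+1$ increasing points.

We also need the case $k=2$ of the Grassmann convexity conjecture, proved in [16].

**(W)** *Let an $n$-dimensional space of smooth functions on a compact interval, $n\ge2$, be such that each nonzero element has at most $n-1$ zeros counted with multiplicity (that is, it is the solution space of a disconjugate equation of order $n$). Then for any two independent elements $p,q$, the Wronskian $pq'-p'q$ has at most $2(n-2)$ zeros.*

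**Lemma 1** *Let A2 hold and let $p,q\in V$. Then the sequence $W_j:=p(j)q(j+1)-p(j+1)q(j)$, with its zeros omitted, changes sign at most $2(n-2)$ times.*

PROOF: We may assume that $p,q$ are independent. The Wronskian of $p^\eta,q^\eta$ at $t$ is a positive multiple of

$$\sum_{i<k}(k-i)\big(p(i)q(k)-p(k)q(i)\big)\,\eta^{(t-i)^2+(t-k)^2}.$$

At $t=j+\frac12$ the smallest exponent occurs only for $(i,k)=(j,j+1)$. So for small $\eta$ the Wronskian has the sign of $W_j$ there, whenever $W_j\ne0$. Now apply (W) on $[1,M]$. □

The next lemma replaces $K$ by a single sequence of functions. The sequence reproduces the behaviour of $K$ at all pairs of neighbouring points, and it has bounded variation at every point.

**Lemma 2** *Let A2 hold. Then there are $T_0,\dots,T_R\in V$, $R\ge3$, such that*

*(a) $l\le T_i\le u$ for all $i$;*

*(b) $\sum_{i=1}^R|T_i(j)-T_{i-1}(j)|\le7w(j)$ for all $j\in Y$;*

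*(c) for $p\in K$ and $j<M$, the point $(p(j),p(j+1))$ lies in the convex hull of the points $(T_i(j),T_i(j+1))$, $0\le i\le R$.*

PROOF: Let $u_\eta(j)$ and $l_\eta(j)$ be the maximum and minimum of $p^\eta(j)$ over $p\in K$. For small $\eta$ we have $w_\eta:=u_\eta-l_\eta>0$ on $Y$. For $T\in V$ put

$$z_T(j):=\frac{2T^\eta(j)-u_\eta(j)-l_\eta(j)}{w_\eta(j)},\qquad P_\eta:=\{T\in V\mid |z_T|\le1\text{ on }Y\}.$$

The sets $P_\eta$ contain $K$. They are uniformly bounded for small $\eta$, because the map $p\mapsto p^\eta|_Y$ tends to the identity. Each is a polytope with at most $3^M$ vertices.

Call a vertex $T$ a *snake of the first kind* if there are $t_1<\dots<t_{n-1}$ in $Y$ with $z_T(t_k)=(-1)^k$. Call it a *snake of the second kind* if this holds for $-z_T$.

*Step 1: Snakes are extremal.* Let $(\alpha,\beta)\ne0$ and $j<M$, and let the vertex $T$ maximize

$$\alpha\,p^\eta(j+\tfrac13)+\beta\,p^\eta(j+\tfrac23) \tag{4}$$

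over $p\in P_\eta$. By the Kuhn–Tucker condition there are numbers $\lambda_t$, $t\in Y$, with $z_T(t)=\operatorname{sign}\lambda_t$ whenever $\lambda_t\ne0$, such that

$$\sum_{t\in Y}\lambda_tp^\eta(t)-\alpha\,p^\eta(j+\tfrac13)-\beta\,p^\eta(j+\tfrac23)=0\qquad\text{for all }p\in V.$$

By (H2), the coefficients of this relation alternate strictly at $n+1$ points. At most two of these points are not integers, and if there are two, they are consecutive. Delete two consecutive points which include all the non-integers. The remaining $n-1$ points lie in $Y$, and their coefficients still alternate. So $T$ is a snake.

*Step 2: Snakes of one kind are linearly ordered.* For each snake $T$ of the first kind fix the points $t_k$, and put $t_0=-\infty$, $t_n=\infty$. For $t_k\le j<t_{k+1}$ define the *phase* $\varphi_T(j)\in[k,k+1]$ by $\cos(\pi\varphi_T(j))=z_T(j)$. Then

$$\varphi_T(j)<k\ \Rightarrow\ j<t_k,\qquad\quad\varphi_T(j)>k\ \Rightarrow\ j>t_k. \tag{5}$$

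Let $T'\ne T$ be another such snake, with points $t'_k$, and put $D:=(T'-T)^\eta\ne0$. On $Y$ the function $D$ has the sign of $z_{T'}-z_T$. Hence

$$(-1)^kD(t'_k)\ge0,\qquad(-1)^{k+1}D(t_k)\ge0\qquad(1\le k\le n-1). \tag{6}$$

Suppose $\varphi_T(j)<\varphi_{T'}(j)$ for some $j$. We claim that there are points $x_1<\dots<x_n$ with $(-1)^iD(x_i)\ge0$.

- If an integer $k$ lies strictly between the two phases, then $t'_k<j<t_k$ by (5). Take $t'_1,\dots,t'_k,t_k,\dots,t_{n-1}$.
- Otherwise both phases lie in an interval $[k,k+1]$ with $0\le k\le n-1$. Then $t'_k<j<t_{k+1}$ and $(-1)^{k+1}D(j)>0$. Take $t'_1,\dots,t'_k,j,t_{k+1},\dots,t_{n-1}$.

Suppose that also $\varphi_{T'}(j')<\varphi_T(j')$ for some $j'$. By symmetry there are $x'_1<\dots<x'_n$ with $(-1)^iD(x'_i)\le0$. If the two sequences coincide, then $D$ has $n$ zeros, which is impossible. If, say, $x_i<x'_i$, then the points $x_1,\dots,x_i,x'_i,\dots,x'_n$ contradict (H1).

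So any two phase functions are pointwise comparable. We list the snakes of the first kind in order of increasing phase.

*Step 3: The variation along the list.* Three integers $k,k+1,k+2$ cannot lie strictly between $\varphi_T(j)$ and $\varphi_{T'}(j)>\varphi_T(j)$. Otherwise, by (5) and (6), the points $t'_1,\dots,t'_{k+2},t_k,\dots,t_{n-1}$ would contradict (H1).

Hence, for fixed $j$, the phases increase through an interval on which $\cos(\pi\,\cdot)$ has at most three monotone pieces. The variation of $z_T(j)$ along the list is therefore at most $6$, and that of $T^\eta(j)$ is at most $3w_\eta(j)$. The same argument, with $-z_T$, applies to the second kind. Joining the two lists gives variation at most $7w_\eta(j)$.

*Step 4: The limit.* Repeat the last entry until the joined list has $R+1$ entries, where $R:=2\cdot3^M$. Let $\eta\to0$ along a sequence for which all entries converge. The limits $T_i$ satisfy (a) and (b). The functional (4) converges to $\alpha p(j)+\beta p(j+1)$, so Step 1 gives

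$$\alpha p(j)+\beta p(j+1)\le\max_i\big(\alpha T_i(j)+\beta T_i(j+1)\big)$$

for all $p\in K$ and all $(\alpha,\beta)$. This proves (c). □

For the rest of this section, $\|\cdot\|$ is the $\ell_1$-norm on $\mathbb R^R$, $\langle\cdot,\cdot\rangle$ is the standard scalar product, and $\hat a:=a/\|a\|$. Let $\xi,\xi'\in\mathbb R^R$ be random vectors whose $2R$ coordinates are independent standard Cauchy variables. We write

$$[a,b]:=\langle\xi,a\rangle\langle\xi',b\rangle-\langle\xi,b\rangle\langle\xi',a\rangle .$$

**Lemma 3** *There is an absolute constant $c>0$ such that the following holds for all $R\ge 3$.*

*(a) For $a,b\ne0$ we have $\Pr\big(\langle\xi,a\rangle\langle\xi,b\rangle<0\big)\ge c\,\|\hat a-\hat b\|$.*

*(b) Let $\nu\in[-1,1]^R$, $\langle\nu,a\rangle=1$ and $\|a\|\le2$. Let $\|e\|=\|e'\|=1$ and $\langle\nu,e\rangle=\langle\nu,e'\rangle=0$. Then $\Pr\big([a,e]\,[a,e']<0\big)\ge c\,\|e-e'\|$.*

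PROOF: Choose a three-dimensional subspace $H$ containing $a,b$, respectively $a,e,e'$. By John's theorem, $H$ carries a scalar product $x\cdot y$ whose norm satisfies $|x|\le\|x\|\le2|x|$. Angles and volumes in $H$ refer to this product.

Define $X,X'\in H$ by $X\cdot x=\langle\xi,x\rangle$ and $X'\cdot x=\langle\xi',x\rangle$ for $x\in H$. The characteristic function of $X$ is $e^{-\|x\|}$. Since $\cos t\ge1-|t|$, the density of $X$ at $z$ is at least

$$(2\pi)^{-3}\Big(\int_He^{-2|x|}dx-|z|\int_H|x|e^{-|x|}dx\Big)=(2\pi)^{-3}\pi\,(1-24|z|).$$

So the law of $X$ dominates an absolute multiple of the uniform law on the ball $|z|\le1/48$. It therefore suffices to prove both estimates for independent $X,X'$ uniform on this ball. We use the elementary inequality

$$\|\hat x-\hat y\|\le2\|x-y\|/\|x\|. \tag{7}$$

(a) The probability equals $\alpha/\pi$, where $\alpha$ is the angle between $a$ and $b$. Applying (7) to $x=a/|a|$ and $y=b/|b|$ gives $\|\hat a-\hat b\|\le4|x-y|\le4\alpha$.

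(b) Let $\Pi$ be the orthogonal projection of $H$ onto the plane $a^\perp$. If $x\in H$ and $\langle\nu,x\rangle=0$, then $x=\Pi x-\langle\nu,\Pi x\rangle a$. For such $x$ it follows that

$$|\Pi x|\le\|x\|\le6|\Pi x|.$$

We have $[a,x]=U\cdot x$ with $U=(X\cdot a)X'-(X'\cdot a)X$. The vector $U$ lies in $a^\perp$, is almost surely nonzero, and has a rotation invariant law in this plane. So the probability equals $\alpha/\pi$, where $\alpha$ is the angle between $\Pi e$ and $\Pi e'$. Applying (7) to $x=e/|\Pi e|$ and $y=e'/|\Pi e'|$ gives $\|e-e'\|\le12|\Pi x-\Pi y|\le12\alpha$. □

**Lemma 4** *Let $\mu\ge0$ be a finite measure on $\mathbb R$ and let $L>0$. There is a function $\chi\ge0$ with $\int_0^L\chi\le\sqrt{12L\,\mu(\mathbb R)}$ such that every continuous piecewise linear $\psi:\mathbb R\to[0,\infty)$ with $\psi''\le\mu$ satisfies*

$$\big|\sqrt{\psi(t')}-\sqrt{\psi(t)}\big|\le\int_t^{t'}\chi\qquad(0\le t\le t'\le L).$$

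PROOF: Put $\mu^*(t):=\sup_{r>0}\mu([t-r,t+r])/r$ and $\chi:=\sqrt{\mu^*/2}$. The Vitali covering lemma shows that $\{\mu^*>\lambda\}$ has Lebesgue measure at most $6\mu(\mathbb R)/\lambda$. Hence

$$\int_0^L\sqrt{\mu^*}\le\int_0^\infty\min\{L,\,6\mu(\mathbb R)s^{-2}\}\,ds=2\sqrt{6L\,\mu(\mathbb R)},$$

which is the stated bound for $\chi$.

For almost every $t$ and all $x\in\mathbb R$ we have

$$0\le\psi(t+x)\le\psi(t)+\psi'(t)x+\tfrac12\mu^*(t)x^2 .$$

Thus $\psi'(t)^2\le2\mu^*(t)\psi(t)$, and so $|(\sqrt{\psi+\delta})'|\le\chi$ almost everywhere for each $\delta>0$. Integrate and let $\delta\to0$. □

We can now prove the main inequality.

**Theorem 1** *There is an absolute constant $C_0\ge1$ with the following property. Let $V$ be an $n$-dimensional weak Chebyshev space on $Y\subset\mathbb R$, and let $K\subset V$ be nonempty and bounded. Then for all $y_0<\dots<y_m$ in $Y_K$,*

$$\sum_{j=1}^m\rho_K(y_{j-1},y_j)\le C_0\,n .$$

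PROOF: If $n=1$, then $V$ is spanned by a nonnegative function, each $s_p$ is constant, and $\rho_K=0$. So let $n\ge2$.

*Step 1: Reduction to A2.* The sum is continuous in $K$ with respect to the Hausdorff distance, so we may take $K$ finite. Add to the $y_j$ some $n$ points whose evaluations are independent on $V$. To make $w$ positive at these points, add to $K$ the functions $p_0+\delta q$, where $p_0\in K$, $q$ runs through a basis of $V$, and $\delta>0$ is arbitrarily small. After restricting $V$ to the resulting finite set and relabelling, A2 holds. By the triangle inequality it suffices to bound $\sum_{j<M}\rho_K(j,j+1)$.

*Step 2: Passage to $\ell_1$.* Take $T_0,\dots,T_R$ from Lemma 2. By (a) and (c) we have $\max_iT_i=u$ and $\min_iT_i=l$. For $d\ge0$ the set $\{(\alpha,\beta)\ge0\mid|\sqrt\alpha-\sqrt\beta|\le d\}$ is convex, because $(\sqrt\alpha+d)^2$ is concave in $\alpha$. So (c) gives

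$$\rho_K(j,j+1)\le d_j:=\max_i\Big|\sqrt{s_{T_i}(j)}-\sqrt{s_{T_i}(j+1)}\Big|\le1 .$$

Define $a_j:=(T_i(j)-T_{i-1}(j))_{i=1}^R\in\mathbb R^R$. For $a\in\mathbb R^R$ and $0\le i\le R$, let $S_i(a)$ be the sum of the first $i$ coordinates, and put

$$h:=\max_kS_k,\qquad h_i:=h-S_i\ge0,\qquad\omega:=\max_kS_k-\min_kS_k .$$

These functions are positively homogeneous. They are $1$-Lipschitz, since $|S_k(a)-S_i(a)|\le\|a\|$. By construction and Lemma 2(b),

$$s_{T_i}(j)=\frac{h_i(a_j)}{\omega(a_j)},\qquad\omega(a_j)=w(j)\ge\frac{\|a_j\|}7 . \tag{8}$$

In particular $a_j\ne0$.

*Step 3: Length.* The random function $j\mapsto\langle\xi,a_j\rangle$ belongs to $V$, so it changes sign at most $n-1$ times. Taking expectations and using Lemma 3(a), we get

$$\sum_{j<M}\|\hat a_{j+1}-\hat a_j\|\le(n-1)/c .$$

Going from left to right, split $Y$ into maximal blocks of consecutive points such that the terms of this sum within a block add up to at most $\frac12$. The number $N_b$ of blocks satisfies

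$$N_b\le1+2(n-1)/c. \tag{9}$$

Consider a block $J$. Let $\nu$ be the sign vector of $a_j$ at its first point. Then $\frac12\le\langle\nu,\hat a_j\rangle\le1$ on $J$. Form the vectors $a_j/\langle\nu,a_j\rangle$, $j\in J$, omit consecutive repetitions, and call the result $b_0,\dots,b_r$. By (8), a repetition corresponds to $d_j=0$.

The normalization by $\langle\nu,\cdot\rangle$ increases distances between the $\hat a_j$ by a factor of at most $6$. Therefore

$$\langle\nu,b_k\rangle=1,\qquad1\le\|b_k\|\le2,\qquad L:=\sum_{k=1}^r\|b_k-b_{k-1}\|\le3 .$$

We define the directions and the total turning of this polygon by

$$e_k:=\frac{b_k-b_{k-1}}{\|b_k-b_{k-1}\|},\qquad\kappa_J:=\sum_{k=1}^{r-1}\|e_{k+1}-e_k\| .$$

*Step 4: Turning.* Apply Lemma 1 to $p(j)=\langle\xi,a_j\rangle$ and $q(j)=\langle\xi',a_j\rangle$, so that $W_j=[a_j,a_{j+1}]$. At a repetition $W_j=0$. The other $W_j$ within the block are positive multiples of $[b_0,b_1],\dots,[b_{r-1},b_r]$.

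Now $[b_{k-1},b_k]$ and $[b_k,b_{k+1}]$ are positive multiples of $[b_k,e_k]$ and $[b_k,e_{k+1}]$, respectively. By Lemma 3(b) they have opposite signs with probability at least $c\|e_{k+1}-e_k\|$. Different pairs $(J,k)$ give different sign changes of the sequence $W_j$. Hence

$$\sum_J\kappa_J\le2(n-2)/c. \tag{10}$$

*Step 5: The contribution of one block.* Fix a block with $r\ge1$, and let $0=\tau_0<\dots<\tau_r=L$ be the arc length parameters of $b_0,\dots,b_r$. Let $\psi$ and $\psi_i$ be the piecewise linear functions with values $h(b_k)$ and $h_i(b_k)$ at $\tau_k$, continued by constants outside $[0,L]$. All their slopes lie in $[-1,1]$.

For $0<k<r$, let $\gamma_k$ be the jump of $\psi'$ at $\tau_k$. Choose $i$ with $h(b_k)=S_i(b_k)$. Since $h\ge S_i$, the right slope of $\psi$ at $\tau_k$ is at least $S_i(e_{k+1})$, and the left slope is at most $S_i(e_k)$. Consequently

$$\mu_k:=\gamma_k+\|e_{k+1}-e_k\|\ge0,\qquad\sum_{k=1}^{r-1}\mu_k\le2+\kappa_J,$$

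where the second estimate holds because the $\gamma_k$ telescope.

For *every* $i$, the jump of $\psi_i'$ at $\tau_k$ equals $\gamma_k-S_i(e_{k+1}-e_k)$, which is at most $\mu_k$. Put $\mu_0=\mu_r=1$, and let $\mu$ have mass $\mu_k$ at $\tau_k$. Then $\psi_i''\le\mu$ for all $i$, and $\mu(\mathbb R)\le4+\kappa_J$. Lemma 4 gives

$$\sum_{k=1}^r\max_i\Big|\sqrt{h_i(b_k)}-\sqrt{h_i(b_{k-1})}\Big|\le6\sqrt{4+\kappa_J}.$$

It remains to divide by $\sqrt\omega$. We have $h_i(b_k)\le2$ and, by (8), $\omega(b_k)\ge1/7$. As $\omega$ is $1$-Lipschitz,

$$\left|\sqrt{\frac{h_i(b_k)}{\omega(b_k)}}-\sqrt{\frac{h_i(b_{k-1})}{\omega(b_{k-1})}}\right|\le\sqrt7\,\Big|\sqrt{h_i(b_k)}-\sqrt{h_i(b_{k-1})}\Big|+14\,\|b_k-b_{k-1}\| .$$

So the numbers $d_j$ with $j,j+1\in J$ add up to at most $16\sqrt{4+\kappa_J}+42\le74+4\kappa_J$.

Each passage from one block to the next contributes at most $1$. Altogether,

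$$\sum_{j<M}d_j\le75N_b+4\sum_J\kappa_J,$$

and the theorem follows from (9) and (10). □

**Corollary 1** *Let $V$ be an $n$-dimensional weak Chebyshev space on $Y$ which contains the constants. Then (3) holds with a nondecreasing function $\theta:Y\to[0,4C_0n]$.*

PROOF: Take $K=\{p\in V\mid|p|\le1\text{ on }Y\}$, so that $u=1$ and $l=-1$. With $\alpha=\frac12\arccos p$ we have $\sqrt{s_p}=\sin\alpha$ and $\sqrt{s_{-p}}=\cos\alpha$. The function $\sin-\cos$ has derivative at least $1$ on $[0,\pi/2]$. Hence the left side of (3) is at most $4\rho_K(y,y')$. Define $\theta(y)$ as four times the supremum of the sums in Theorem 1 over all sequences ending at $y$. □

## 4 Rate of convergence

We return to SIP and begin with the exchange method of Blankenship and Falk [1].

**Exchange method.** Start with any finite set $Z_0\subset Y$. In step $k\ge1$ choose a point $x_k\in F(Z_{k-1})$. If $v(x_k)\le\varepsilon$, stop. Otherwise let $y_k$ attain the maximum in (1) for $x_k$, and put $Z_k=Z_{k-1}\cup\{y_k\}$.

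Usually $x_k$ is a local or global solution of SIP$(Z_{k-1})$. Rates are known for instance for strongly convex objectives, with constants depending on the data [14]. The following bound holds however $x_k$ is chosen.

**Theorem 2** *There is an absolute constant $C$ such that, under A1 and for $0<\varepsilon\le1$, the exchange method adds at most $Cn/\sqrt\varepsilon$ points.*

PROOF: Dividing the data by $B-A$ preserves A1, so let $B-A=1$. Let $p_*$ be a feasible function. Consider finitely many steps in which a point is added, and write $p_k=p_{x_k}$ and $v_k=v(x_k)>\varepsilon$. For $i<k$ the function $p_k$ satisfies the constraints at $y_i$.

By Theorem 1, if points of $Y_K$ have mutual $\rho_K$-distances at least $d\in(0,1]$, then their number is at most

$$1+C_0n/d\le2C_0n/d. \tag{11}$$

*Large violations.* For the steps with $v_k>10$ put $q_k:=\pm(p_k-p_*)/(v_k+1)$, with the sign chosen so that $q_k(y_k)>0$. Then

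$$|q_k|\le1\text{ on }Y,\qquad q_k(y_k)\ge\tfrac{10}{11},\qquad|q_k(y_i)|\le\tfrac1{11}\quad(i<k).$$

Let $K$ consist of all $\pm q_k$. At the points of these steps we have $u=-l\in[\frac{10}{11},1]$. For two such steps $i<k$ this gives $s_{q_k}(y_k)\le\frac1{22}$ and $s_{q_k}(y_i)\ge\frac9{20}$, so $\rho_K(y_i,y_k)\ge\frac25$. By (11) there are at most $5C_0n$ such steps.

*Small violations.* Fix $\delta=(5/4)^a\varepsilon<10$ with an integer $a\ge0$. Let $I$ be the set of steps for which $\delta<v_k\le\frac54\delta$ and the upper bound is violated at $y_k$. Take $K=\{p_k\mid k\in I\}\cup\{p_*\}$. At each point $y_k$, $k\in I$, we have

$$B+\delta<u\le B+\tfrac54\delta,\qquad\delta<w\le1+\tfrac52\delta\le26 .$$

Split $I$ into classes according to $\lambda<w(y_k)\le2\lambda$, where $\lambda=2^b\delta<26$ with an integer $b\ge0$. For $i<k$ in one class,

$$s_{p_k}(y_i)\ge\frac\delta{2\lambda},\qquad s_{p_k}(y_k)\le\frac\delta{4\lambda},\qquad\text{hence}\qquad\rho_K(y_i,y_k)\ge\frac15\sqrt{\frac\delta\lambda}.$$

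By (11) the class has at most $10C_0n\sqrt{\lambda/\delta}$ elements. Summing the geometric series in $b$ gives $|I|=O(n/\sqrt\delta)$. Summing over $a$ then gives $O(n/\sqrt\varepsilon)$, with absolute constants. Violations of the lower bound are counted in the same way after a change of sign. □

**Theorem 3** *Let A1 hold and let $C$ be as in Theorem 2. Then for every $N\ge Cn$ there is a grid $Z\subset Y$, independent of $f$, with $|Z|\le N$ and*

$$v(x)\le(Cn/N)^2\qquad\text{for all }x\in F(Z).$$

PROOF: Put $\varepsilon=(Cn/N)^2$. Run the exchange method from $Z_0=\emptyset$, and choose $x_k$ with $v(x_k)>\varepsilon$ as long as $F(Z_{k-1})$ contains such a point. By Theorem 2 this is possible at most $N$ times. □

By the first example of Section 2, the dependence on $n$ and $N$ cannot be improved. The passage from violation to values and minimizers follows the argument of Still [17].

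**Corollary 2** *Let $Z$ be the grid of Theorem 3, and let $\bar x$ and $x_N$ be global minimizers of SIP and SIP$(Z)$. Suppose that $v(\hat x)=-\gamma<0$ for some $\hat x$, and that $f$ has Lipschitz constant $L_f$ on $\{v\le1\}$ in the Euclidean norm. Put $\Delta:=\gamma^{-1}\operatorname{diam}(F)\,(Cn/N)^2$. Then the following holds.*

*(a) $0\le f(\bar x)-f(x_N)\le L_f\Delta$.*

*(b) If $f(x)-f(\bar x)\ge q\|x-\bar x\|_2^r$ on $F$, with $q>0$ and $r\ge1$, then*

$$\|x_N-\bar x\|_2\le\Delta+(L_f\Delta/q)^{1/r}.$$

PROOF: Let $\varepsilon=(Cn/N)^2$. Since $v$ is convex, the point $x':=(\gamma x_N+\varepsilon\hat x)/(\gamma+\varepsilon)$ lies in $F$. From $x_N-x'=\frac\varepsilon\gamma(x'-\hat x)$ we get $\|x_N-x'\|_2\le\Delta$. Hence

$$f(x_N)\le f(\bar x)\le f(x')\le f(x_N)+L_f\Delta .$$

This proves (a). It also gives $q\|x'-\bar x\|_2^r\le L_f\Delta$, and (b) follows. □

Finally we state the consequences for Chebyshev approximation. We write $\|p\|_Z:=\max_{y\in Z}|p(y)|$.

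**Corollary 3** *Let $V$ be an $n$-dimensional weak Chebyshev space of continuous functions on a compact set $Y\subset\mathbb R$, and let $0<\varepsilon\le1$.*

*(a) There is a set $Z\subset Y$ with $|Z|\le Cn/\sqrt\varepsilon$ such that $\|p\|_Y\le(1+2\varepsilon)\|p\|_Z$ for all $p\in V$.*

*(b) Let $\phi\notin V$ be continuous and put $E:=\min_{p\in V}\|\phi-p\|_Y$. Consider the first algorithm of Remez, which computes a best approximation on the current grid and then adds a point of maximal error. After adding at most $Cn/\sqrt\varepsilon$ points it produces some $p$ with $\|\phi-p\|_Y\le(1+2\varepsilon)E$.*

PROOF: For (a), apply the proof of Theorem 3 with $A=-1$, $B=1$ and the given $\varepsilon$, and use homogeneity. For (b), take $A=\phi-E$ and $B=\phi+E$. A best approximation on a grid has error at most $E$ on that grid. So the algorithm is an instance of the exchange method, and Theorem 2 applies. □

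**Remark:** Corollary 3(a) can be applied to one variable at a time. For tensor products of $m$ such spaces, the product grid determines the maximum norm on $Y_1\times\dots\times Y_m$ up to the factor $(1+2\varepsilon)^m$. It has at most $(C/\sqrt\varepsilon)^m$ times as many points as the dimension of the space. Other multidimensional index sets, and constraints which are nonlinear in $x$, are not covered by our argument. We have made no attempt to obtain a small value of $C$.
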